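# Mass-preserving Monte Carlo dynamic weighting for models with intractable normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Cheon showed that a dynamic weighting move remains correctly weighted when the Metropolis–Hastings (MH) ratio is replaced by a nonnegative unbiased estimate. We construct two moves that also conserve the expected weight from every state. Each uses two independent unbiased estimates, which may be unbounded. One move accepts negative estimates, provided that their relative absolute means are uniformly bounded. Suppose that the exact MH kernel has absolute spectral gap $\gamma>0$ and that the initial law has a bounded density with respect to the target. If the relative errors have uniformly bounded moments of order $q\ge2$, the signed move computes the mean of a bounded function to root mean square error $\epsilon$ from $O(\epsilon^{-2}[\gamma^{-1}\log(1/\epsilon)]^{q/(q-1)})$ estimates. For nonnegative estimates of relative variance at most one, the other move, run with a growing population, obeys a central limit theorem at the square-root rate in total cost. Lower bounds on a two-point space show that both moves have the least possible order of weight variance per step, and give the best constant for nonnegative weights. The signed move applies to the autologistic model with auxiliary chains started at the data.

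## 1. Introduction

The autologistic model [1] and many other spatial models have a likelihood $f(x|\theta)=p(x,\theta)/Z(\theta)$ in which $Z(\theta)$ cannot be evaluated. Write $\pi(\theta)$ for the prior, $\psi(\theta)=\pi(\theta|x)$ for the posterior, and $T(\cdot|\cdot)$ for a proposal density. The MH algorithm calls for the ratio

$$
r(\theta,\theta^*)=\frac{\psi(\theta^*)T(\theta|\theta^*)}{\psi(\theta)T(\theta^*|\theta)}
=\frac{Z(\theta)}{Z(\theta^*)}\,
\frac{p(x,\theta^*)\pi(\theta^*)T(\theta|\theta^*)}{p(x,\theta)\pi(\theta)T(\theta^*|\theta)},
\tag{1}
$$

which can only be estimated. Simply inserting an estimate changes the stationary distribution in general [2]. The standard exact remedies fall into three groups; see [3] for a recent survey of the problem.

- **Methods that use the structure of the noise.** The penalty method [4] assumes Gaussian errors in $\log r$. The exchange algorithm [5] and the averaged acceptance ratios of Andrieu et al. [6] require the forward and backward estimates to be linked by an involution. When this structure is present, no weights are needed.

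- **Methods that use a bound.** The linear rule of Kennedy and Kuti [7] and the Bernoulli factory samplers [8, 9] are exact when the estimates obey known bounds.

- **Methods that estimate the density.** Pseudo-marginal algorithms [10, 11], including the signed versions [12, 13], need an unbiased estimate of a fixed multiple of $\psi(\theta)$. One can be built from ratios to a reference point, but assumptions on a single proposed move do not control its variance.

Liang and Cheon [14] took a different route, based on dynamic weighting [15–17]. Their Theorem 3.1 states that a Monte Carlo dynamic weighting (MCDW) move keeps a sample correctly weighted. All that it needs from the estimate is nonnegativity and unbiasedness. The theorem gives no error bound, however. Given the proposal, the move multiplies the expected weight by $r$ or by $1+r$, so the weights fluctuate even when the estimate is exact.

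This paper strengthens that theorem in three respects.

1. **Invariance.** The new moves preserve correct weighting and make the weight a martingale. One of them allows signed estimates. When the relative variance is at most one, the weighted law evolves by a reversible Markov kernel comparable to the exact MH kernel (Theorem 3.1).
2. **Error bounds.** Under a spectral gap, a moment condition and a condition on the initial law, we obtain a finite-sample bound for signed estimates and a central limit theorem for nonnegative ones (Theorems 3.2 and 3.3). The dimension enters only through these conditions. The bounded-ratio assumptions (11) and (12) of [14] are not used.
3. **Optimality.** Among moves that see the target only through the estimates, the order of the weight variance per step cannot be reduced. For nonnegative weights we find the best constant (Theorem 3.4).

Section 2 fixes the definitions and assumptions. Section 3 presents the moves and proves the results. Section 4 treats the autologistic model, and Section 5 discusses the limits of the results.

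## 2. A theory of mass-preserving dynamic weighting

We use the framework of [17], with weights allowed to be real. Assume that $\psi>0$ on $\Theta$, and that $T$ is a transition density on $\Theta$ with $T(\theta^*|\theta)>0$ exactly when $T(\theta|\theta^*)>0$. Write $\psi(\varphi)=\int\varphi\,\psi\,d\theta$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\psi)$.

**Definition 2.1** A pair $(\theta,w)$ with $E|w|<\infty$ is *correctly weighted* if, for some $c>0$, $E[w\varphi(\theta)]=c\,\psi(\varphi)$ for all bounded measurable $\varphi$. A move is *invariant with respect to the dynamic importance weights* (IDIW) if it preserves this property.

**Definition 2.2** A move $(\theta,w)\to(\theta',w')$ has *mean kernel* $P$ if

$$
E[w'\varphi(\theta')\mid\theta,w]=w\,P\varphi(\theta)
$$

for all bounded measurable $\varphi$. It is *mass-preserving* if $P1=1$.

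If $\psi P=\psi$, the move is IDIW and leaves $c$ unchanged. If $w_0=1$ and $\theta_0\sim\nu$, then $E[w_t\varphi(\theta_t)]=\nu P^t\varphi$. The moves of [14] satisfy $\psi P=\psi$ or $\psi P=2\psi$, but in general they are not mass-preserving, even after rescaling.

The following condition is assumed in Sections 3.1–3.3.

**Condition (A).** For each ordered pair with $T(\theta^*|\theta)>0$, one can generate independent copies of a real random variable $\hat r(\theta,\theta^*)=r(\theta,\theta^*)\xi$, whose law is measurable in the pair, such that

$$
E\xi=1,\qquad K:=\sup E|\xi|<\infty .
$$

All suprema are over such pairs. Every nonnegative unbiased estimator satisfies (A) with $K=1$. Put

$$
v_q=\sup E|\xi-1|^q,\qquad v=v_2,\qquad
\eta=\sup E\big[(\xi-1)^2;\ |\xi-1|>\tfrac12\big].
$$

Averaging $k$ independent estimates divides $v$ by $k$, so $v\le1$ can be arranged whenever $v<\infty$.

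Finally, let $P_0$ be the exact MH kernel, with acceptance probability $\alpha_0=\min(1,r)$. Its absolute spectral gap $\gamma$ is one minus its operator norm on the mean-zero functions in $L^2(\psi)$.

## 3. Mass-preserving Monte Carlo dynamically weighted importance sampling

### 3.1. Two Monte Carlo dynamic weighting moves

Let $\phi(y)=\min\{1,\max(0,y)\}$. The *P-type* (positive) move is defined for nonnegative estimators, and the *S-type* (signed) move for any estimator satisfying (A). From $(\theta,w)$, they proceed as follows.

1. Draw $\theta^*\sim T(\cdot|\theta)$.
2. Generate independent estimates $X=\hat r(\theta,\theta^*)$ and $Y=\hat r(\theta^*,\theta)$.
3. Compute
$$
\begin{aligned}
&\text{P-type:}&U&=\tfrac12\{\phi(X)+X\phi(Y)\},&V&=\tfrac12(1+XY)-U;\\
&\text{S-type:}&U&=\tfrac14\{\phi(X)+X\phi(Y)\},&V&=1-U.
\end{aligned}
\tag{2}
$$
4. Set $w'=wW$, where
$$
(\theta',W)=
\begin{cases}
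\big(\theta^*,\ \operatorname{sgn}(U)(|U|+|V|)\big),&\text{with probability }|U|/(|U|+|V|),\\
\big(\theta,\ \operatorname{sgn}(V)(|U|+|V|)\big),&\text{otherwise.}
\end{cases}
$$

**Remark 1.** For the P-type move, $2V=1-\phi(X)+X\{Y-\phi(Y)\}\ge0$. Hence $W=(1+XY)/2$ whether or not the proposal is accepted. With exact ratios, $W=1$ and the move is the MH algorithm.

**Remark 2.** The two-term form of $U$ is modeled on [6], where an update based on the forward estimate is mixed with one based on a size-biased backward estimate. The size-biased law must be simulated there, whereas here the mean-one factor $XY$ takes its place. Carrying signs into the final average is a device from [10, 12].

**Theorem 3.1** *Under (A), both moves have the following properties.*

*(i) The mean kernel is*

$$
P\varphi(\theta)=\varphi(\theta)+\int T(\theta^*|\theta)\,\alpha(\theta,\theta^*)\{\varphi(\theta^*)-\varphi(\theta)\}\,d\theta^*,
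\qquad \alpha=EU,
\tag{3}
$$

*and it satisfies detailed balance with respect to $\psi$. Thus the move is IDIW and mass-preserving.*

*(ii) If $K\le3$, then $0<\alpha\le\alpha_0$, so $P$ is a Markov kernel. If $v\le1$, then also $\alpha\ge\delta\alpha_0$, where $\delta=1-\sqrt v/2$ for the P-type move and $\delta=(1-\sqrt v/2)/2$ for the S-type move. In that case, for $w_0=1$, $\theta_0\sim\nu$ with $d\nu/d\psi\in L^2(\psi)$, and bounded $\varphi$,*

$$
\big|E[w_t\varphi(\theta_t)]-\psi(\varphi)\big|\le\|d\nu/d\psi\|\,(1-\delta\gamma)^t\,\|\varphi\|.
\tag{4}
$$

*(iii) If $v\le1$, then given $(\theta,\theta^*)$ we have $EW^2\le1+3v/4$ for the P-type move and $EW^2\le1+54\eta$ for the S-type move.*

**Proof:** Condition on $(\theta,\theta^*)$ and write $X=r\xi$ and $Y=\xi'/r$, with $\xi,\xi'$ independent. Let $\kappa\in\{1/2,1/4\}$ be the coefficient of $U$ in (2).

(i) Step 4 gives $E[W\varphi(\theta')\mid X,Y]=U\varphi(\theta^*)+V\varphi(\theta)$. Since $E|XY|\le K^2$ and $E[XY]=1$, the absolute means of $U$ and $V$ are uniformly bounded and $EV=1-EU$. This proves (3). By independence,

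$$
\alpha(\theta,\theta^*)=\kappa\{E\phi(X)+rE\phi(Y)\},\qquad
\alpha(\theta^*,\theta)=\kappa\{E\phi(Y)+r^{-1}E\phi(X)\}.
$$

Hence $\alpha(\theta,\theta^*)=r\,\alpha(\theta^*,\theta)$, which by (1) is detailed balance. It follows from (3) that $P1=1$ and $\psi P=\psi$.

(ii) We have $\phi(r\xi)\ge\alpha_0\phi(\xi)$. We also have $E\phi(r\xi)\le\min(1,rE\xi^+)\le\alpha_0(1+K)/2$. The same bounds apply to $rE\phi(Y)$, because $r\min(1,1/r)=\alpha_0$. Therefore

$$
\kappa\alpha_0\{E\phi(\xi)+E\phi(\xi')\}\le\alpha\le\kappa(1+K)\alpha_0 .
$$

This gives the first assertion, since $E\phi(\xi)>0$ and since $K=1$ for the P-type move. If $v\le1$, then $K\le\sqrt2$ and

$$
E\phi(\xi)\ge E\min(1,\xi)=1-\tfrac12E|\xi-1|\ge1-\sqrt v/2,
$$

so $\alpha\ge\delta\alpha_0$. Detailed balance gives

$$
\langle\varphi,(I-P)\varphi\rangle=\tfrac12\iint\psi(\theta)T(\theta^*|\theta)\,\alpha\,\{\varphi(\theta^*)-\varphi(\theta)\}^2\,d\theta\,d\theta^*,
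$$

and therefore

$$
\delta(I-P_0)\le I-P\le I-P_0 .
\tag{5}
$$

On mean-zero functions, the spectrum of $P$ thus lies in $[-1+\gamma,\,1-\delta\gamma]$. Now (4) follows from the Cauchy–Schwarz inequality.

(iii) For the P-type move, $\operatorname{Var}W=\tfrac14\operatorname{Var}(\xi\xi')\le\tfrac14\{(1+v)^2-1\}\le3v/4$.

For the S-type move, if both $\xi$ and $\xi'$ lie in $[1/2,3/2]$, then $0\le U\le(1+9/4)/4<1$, so $W=1$. In all cases,

$$
|W|\le1+2|U|\le\tfrac32+\tfrac12|\xi\xi'|.
$$

On $\{|\xi-1|>1/2\}$ the right side is at most $|\xi-1|(3+\tfrac32|\xi'|)$. This event therefore contributes at most $(3+\tfrac32\sqrt2)^2\eta\le27\eta$ to $EW^2$. The same holds for $\{|\xi'-1|>1/2\}$. $\square$

The S-type move changes the weight only after a large relative error. It can therefore be used without population control.

**Theorem 3.2** *Suppose that $\gamma>0$, that $\chi=\|d\nu/d\psi\|<\infty$, and that $v_q<\infty$ for some $q\ge2$. There is a constant $C$, depending only on $q$ and $v_q$, with the following property. For $0<\epsilon<1$, put*

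$$
L=\lceil4\gamma^{-1}\log(2\chi/\epsilon)\rceil,\qquad
k=\lceil CL^{1/(q-1)}\rceil,\qquad n=\lceil4\epsilon^{-2}\rceil .
$$

*Run $n$ independent chains of $L$ S-type moves from $\nu$ with unit initial weights, taking each of $X$ and $Y$ to be an average of $k$ estimates. Then, for every $\rho$ with $|\rho|\le1$,*

$$
E\Big\{\frac1n\sum_{i=1}^nw_{L,i}\,\rho(\theta_{L,i})-\psi(\rho)\Big\}^2\le\epsilon^2 .
$$

*The number of estimates used is $2nkL=O(\epsilon^{-2}L^{q/(q-1)})$.*

**Proof:** Let $e_k$ be the relative error of an average of $k$ estimates, and let $\eta_k$ be the corresponding value of $\eta$. Constants in this proof depend only on $q$ and $v_q$. We claim that $\eta_k\le C_1k^{1-q}$.

For $q=2$, this follows from $Ee_k^2\le v/k$. For $q>2$, the inequality in Appendix A gives

$$
\Pr(|e_k|>t)\le C_2k^{1-q}t^{-q}+2\exp(-C_3kt^2).
$$

The claim follows on inserting this in

$$
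E[e_k^2;\ |e_k|>\tfrac12]=\tfrac14\Pr(|e_k|>\tfrac12)+\int_{1/2}^\infty2t\Pr(|e_k|>t)\,dt .
$$

Choose $C$ so that $k\ge v_q^{2/q}\ge v$ and $54\eta_k\le1/L$. Theorem 3.1 applies to the averaged estimator with $\delta\ge1/4$. By (4), the bias is at most $\chi e^{-\gamma L/4}\le\epsilon/2$. By part (iii), $Ew_L^2\le(1+1/L)^L\le e$, so the variance is at most $e/n\le3\epsilon^2/4$. $\square$

The same argument for independent exact MH chains calls for $O(\epsilon^{-2}L)$ ratios. Relative to that bound, the noise costs a factor of order $L^{1/(q-1)}$.

### 3.2. A population control scheme

For nonnegative estimates, branching removes the logarithms from the asymptotic cost. We use classical stochastic rounding. Fix an integer $\ell\ge1$. One *round* acts independently on each member of a population with unit weights.

1. **Moving** Apply $\ell$ P-type moves, obtaining $(\theta_s,w_s)$ for $s=0,\ldots,\ell$, with $w_0=1$.
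2. **Rounding** Draw $u\sim\mathrm{unif}(0,1)$ and replace the member by $d=\lfloor w_\ell+u\rfloor$ copies of $(\theta_\ell,1)$.

Given the path, we have

$$
Ed=w_\ell,\qquad E(d-w_\ell)^2\le w_\ell .
\tag{6}
$$

Thus a round has mean kernel $P^\ell$ and preserves the expected population size. The next lemma controls where the squared weight is located. The symbols $E_\psi$ and $E_\theta$ refer to a path started from $\psi$ and from $\theta$, respectively.

**Lemma 3.1** *For P-type moves with $v\le1$ and any nonnegative $\varphi\in L^1(\psi)$,*

$$
E_\psi[w_s^2\varphi(\theta_s)]\le(1+4v)^s\psi(\varphi).
$$

**Proof:** By iteration, it suffices to take $s=1$. Considering $r\le1$ and $r>1$ separately gives

$$
|\phi(X)-\alpha_0|\le\alpha_0|\xi-1|,\qquad |r\phi(Y)-\alpha_0|\le\alpha_0|\xi'-1|.
$$

Moreover, $X\phi(Y)-\alpha_0=\xi\{r\phi(Y)-\alpha_0\}+\alpha_0(\xi-1)$. Hence

$$
\{E(U-\alpha_0)^2\}^{1/2}\le(1+\sqrt2/2)\,\alpha_0\sqrt v .
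$$

Since $\operatorname{Var}W\le3v/4$, the covariance $b=\operatorname{Cov}(W,U)$ satisfies $|b|\le\tfrac32v\alpha_0$. The proposal is accepted with probability $U/W$, so

$$
E[W^2\varphi(\theta')\mid\theta,\theta^*]=(EW^2)\varphi(\theta)+(\alpha+b)\{\varphi(\theta^*)-\varphi(\theta)\}.
$$

Integrate against $\psi(\theta)T(\theta^*|\theta)$. The first term contributes at most $(1+3v/4)\psi(\varphi)$. The term in $\alpha$ vanishes by detailed balance. The term in $b$ contributes at most $3v\psi(\varphi)$, because $\psi T\alpha_0$ is symmetric and $\alpha_0\le1$. $\square$

### 3.3. A mass-preserving importance sampler

Start with $n$ independent draws from $\nu$, each of weight one, and carry out rounds $0,\ldots,L-1$. The expected number of moves is $N=nL\ell$, and each move uses two estimates. Discard the first $B$ rounds and estimate $\mu=\psi(\rho)$ by

$$
\hat\mu=\frac{\sum_{j=B}^{L-1}\sum_i\sum_{s=0}^{\ell-1}w_{j,i,s}\,\rho(\theta_{j,i,s})}
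{\sum_{j=B}^{L-1}\sum_i\sum_{s=0}^{\ell-1}w_{j,i,s}},
\tag{7}
$$

where $i$ runs over the members in round $j$ and $0/0=0$. Put $\bar\rho=\rho-\mu$. The asymptotic variance of the exact MH algorithm is

$$
\sigma_0^2=2\langle\bar\rho,(I-P_0)^{-1}\bar\rho\rangle-\|\bar\rho\|^2 .
$$

The proof below uses a martingale decomposition of the kind that is standard for particle systems [18].

**Theorem 3.3** *Suppose that $\hat r\ge0$, $v\le1$, $\gamma>0$, $\rho\in L^2(\psi)$, and $d\nu/d\psi\le M<\infty$. Keep $\ell$ fixed and let $n\to\infty$ with $B/\log n\to\infty$, $B/L\to0$ and $L/n\to0$. Then $\sqrt N(\hat\mu-\mu)$ converges in distribution to a centered normal law whose variance satisfies*

$$
\sigma^2\le\Big\{(1+4v)^{\ell-1}\Big(1+\frac{8v}\gamma\Big)+\frac2{\ell\gamma}\Big\}
\frac{\sigma_0^2+(1-\delta)\|\bar\rho\|^2}{\delta},
\qquad\delta=1-\frac{\sqrt v}2 .
\tag{8}
$$

**Proof:** Let $S_j(\varphi)$ be the sum of $\varphi$ over the population at the start of round $j$. Its mean is $n\nu P^{j\ell}\varphi$, and $\nu P^{j\ell}\le M\psi$. Since $\delta\ge1/2$, the spectral bound following (5) gives

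$$
|n^{-1}ES_j(\varphi)-\psi(\varphi)|\le M(1-\gamma/2)^j\|\varphi\|.
\tag{9}
$$

By Lemma 3.1 and (6), $E_\psi[d^2\varphi(\theta_\ell)^2]\le C\|\varphi\|^2$, where $C=(1+4v)^\ell+1$. The sequence $S_i(P^{(j-i)\ell}\varphi)$, $0\le i\le j$, is a martingale, and members evolve independently. Summing the variances of its initial value and its increments yields

$$
\operatorname{Var}S_j(\varphi)\le nMC\sum_{i=0}^j\|P^{i\ell}\varphi\|^2 .
\tag{10}
$$

For $j\le L$ this is $O(nL)$, and it is $O(n)$ if $\psi(\varphi)=0$. Consequently,

$$
\max_{B\le j\le L}E|n^{-1}S_j(\varphi)-\psi(\varphi)|\to0
\tag{11}
$$

for $\varphi\in L^2(\psi)$. The bound $ES_j(|\varphi|)\le nM\psi(|\varphi|)$ extends (11) to $L^1(\psi)$ by truncation.

Each member contributes to the denominator of (7) a term with conditional mean $\ell$ and uniformly bounded conditional variance. The denominator is therefore

$$
\ell\sum_{j=B}^{L-1}S_j(1)+O_p(\sqrt N)=N\{1+o_p(1)\}.
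$$

For the numerator, let $g$ be the mean-zero solution of $g-Pg=\bar\rho$. To each member attach

$$
\Delta=\sum_{s=0}^{\ell-1}w_s\bar\rho(\theta_s)+d\,g(\theta_\ell)-g(\theta_0).
$$

Equivalently,

$$
\Delta=\sum_{s=0}^{\ell-1}\{w_{s+1}g(\theta_{s+1})-w_sPg(\theta_s)\}+(d-w_\ell)g(\theta_\ell).
\tag{12}
$$

The terms of (12) are martingale differences, so $E_\theta\Delta=0$. Lemma 3.1 and (6) show that $E_\psi\Delta^2<\infty$. By telescoping, the numerator of $\hat\mu-\mu$ is

$$
S_B(g)-S_L(g)+\sum_{j=B}^{L-1}\sum_i\Delta_{j,i}.
$$

The first two terms are $O_p(\sqrt n)=o_p(\sqrt N)$, by (9), (10) and $B/\log n\to\infty$.

List the members round by round. The variables $\Delta_{j,i}/\sqrt N$ then form a martingale difference array. By (11), applied to $\varphi(\theta)=E_\theta\Delta^2$, the sum of their conditional variances converges in probability to $\sigma^2=E_\psi\Delta^2/\ell$. For each $t>0$, the Lindeberg sum is at most

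$$
(M/\ell)\,E_\psi[\Delta^2;\ |\Delta|\ge t\sqrt N]\to0 .
$$

The normal limit follows from Appendix B. If $\sigma=0$, the array vanishes almost surely and the conclusion is immediate.

It remains to bound $\sigma^2$. Put $\sigma_P^2=\|g\|^2-\|Pg\|^2$. Given the past, the term of index $s$ in (12) has variance $w_s^2h(\theta_s)$, where

$$
h(\theta)=E_\theta[W^2g(\theta')^2]-\{Pg(\theta)\}^2\ge0 .
$$

Lemma 3.1 gives $\psi(h)\le\sigma_P^2+4v\|g\|^2$. By (6), the last term of (12) has second moment at most $\|g\|^2$ under $E_\psi$. Applying Lemma 3.1 once more,

$$
\sigma^2\le(1+4v)^{\ell-1}(\sigma_P^2+4v\|g\|^2)+\|g\|^2/\ell .
$$

Since $\|Pg\|\le(1-\gamma/2)\|g\|$, we have $\|g\|^2\le2\sigma_P^2/\gamma$. Finally, (5) implies

$$
\sigma_P^2+\|\bar\rho\|^2=2\langle\bar\rho,(I-P)^{-1}\bar\rho\rangle\le\delta^{-1}(\sigma_0^2+\|\bar\rho\|^2).
$$

These three inequalities give (8). $\square$

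If $v\le\gamma/4$ and $\ell=\lceil1/\gamma\rceil$, the factor in braces in (8) is at most $3e+2$. If $v\to0$ and $\ell=\lceil v^{-1/2}\rceil$, the whole bound tends to $\sigma_0^2$. The choice $B=\lceil\log^2n\rceil$, $L=\lceil\log^3n\rceil$ meets the conditions of the theorem without knowledge of $\gamma$.

### 3.4. Weight behavior analysis

We now ask how stable the weights of any MCDW move can be. For lower bounds it is enough to take $\Theta=\{0,1\}$, with the other point always proposed.

An *instance* is a pair of laws $(F,G)$ with means $r>0$ and $1/r$. These are the laws of $\hat r(0,1)$ and $\hat r(1,0)$, and the target is $(\psi_0,\psi_1)=(1,r)/(1+r)$. The instance is *nonnegative* if both laws are supported on $[0,\infty)$.

A *rule* knows the current point and may use its own random numbers. It learns about the instance only by adaptively requesting independent draws from $F$ or $G$. After $\tau$ draws it returns a point $\theta'$ and a weight factor $W$. Put

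$$
Q_{ij}=E[W;\ \tau<\infty,\ \theta'=j\mid\theta=i].
$$

The rule is *valid* at an instance if $\tau<\infty$ almost surely, $W$ is integrable, and

$$
Q_{00}+rQ_{10}=1,\qquad Q_{01}+rQ_{11}=r .
\tag{13}
$$

Equations (13) say that $\psi Q=\psi$; mass preservation is not required. The S-type move is valid at every instance. The P-type move is valid at every nonnegative instance. So are the two moves of [14], applied at unit weight and divided by their constants $1$ and $2$.

The following lemma hides a change of mean in a rare large value, as in the impossibility argument of Jacob and Thiery [19].

**Lemma 3.2** *Consider a rule with $W\ge0$, a number $s>0$, and laws $F,G$ whose finite means $\mu_F,\mu_G$ need not be reciprocal. Assume one of the following:*

*(a) the rule is valid at every instance;*

*(b) the rule is valid at every nonnegative instance, $F$ and $G$ are supported on $[0,\infty)$, $\mu_F\le s$, and $\mu_G\le1/s$.*

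*Then, under $(F,G)$, we have $Q_{00}+sQ_{10}\le1$ and $Q_{01}+sQ_{11}\le s$.*

**Proof:** Each $Q_{ij}$ is the supremum over $J$ of $E[\min(W,J);\ \tau\le J,\ \theta'=j\mid\theta=i]$. This expectation is continuous in $(F,G)$ for total variation, so $Q_{ij}$ is lower semicontinuous.

Mix $F$, with probability $1/n$, with a point mass at $\mu_F+n(s-\mu_F)$. Mix $G$ in the same way with a point mass at $\mu_G+n(1/s-\mu_G)$. The result is an instance with ratio $s$, and it is nonnegative in case (b). Apply (13) to it and let $n\to\infty$. $\square$

**Theorem 3.4** *(i) Let a rule with $W\ge0$ be valid at every nonnegative instance. Fix one such instance with relative variances $v_F,v_G\in(0,\infty)$, and start from $\theta\sim\psi$. Let $a_0=\psi_0Q_{01}$ and $a_1=\psi_1Q_{10}$ be the weighted flows. If $m=E\tau$ and $\operatorname{Var}W$ are finite, then*

$$
m\operatorname{Var}W\ge\big(a_0\sqrt{v_F}+a_1\sqrt{v_G}\big)^2 .
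\tag{14}
$$

*For each such instance there is a sequence of these rules along which the ratio of the two sides tends to one, while $a_0$ and $a_1$ tend to the MH flow $\min(\psi_0,\psi_1)$.*

*(ii) Let $q\ge2$, and let a rule with real weights be valid at every instance with $v_q\le1$. Suppose that, at all these instances and from both points, $E\tau\le m$ and $E(W-1)^2\le s^2$, where $m\ge1$. Suppose also that $A=Q_{10}\in(0,1]$ at the instance where both estimates always equal one. Then*

$$
s^2\ge(A/9)^q\,m^{1-q}.
\tag{15}
$$

*(iii) A rule with $W\ge0$ that is valid at every instance always has $Q_{01}=Q_{10}=0$.*

**Proof:** (i) We combine Lemma 3.2 with a sequential Cramér–Rao argument in the manner of [20]. Take bounded functions $z_F,z_G$ with mean zero and variance at most one under $F,G$ respectively, such that

$$
b_F=r^{-1}\!\int y\,z_F(y)F(dy)\ge0,\qquad b_G=r\!\int y\,z_G(y)G(dy)\ge0 .
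$$

For small $t>0$, the laws $(1-tz_F)F$ and $(1-tz_G)G$ have means $r(1-tb_F)$ and $(1-tb_G)/r$. Let $Q^t$ be the matrix under these laws. Use the first inequality of Lemma 3.2 with $s=r/(1-tb_G)$ and the second with $s=r(1-tb_F)$. Since $(1-y)^{-1}\ge1+y$ for $0\le y<1$,

$$
Q^t_{00}+rQ^t_{10}\le1-tb_G\,rQ^t_{10},\qquad
Q^t_{01}+rQ^t_{11}\le r-tb_FQ^t_{01}.
$$

Let $z_k$ be the value of $z_F$ or $z_G$, as appropriate, at the $k$th draw. The likelihood ratio of the perturbed run to the original run is $\Lambda_t=\prod_{k\le\tau}(1-tz_k)$. Adding the two inequalities and multiplying by $\psi_0$ gives

$$
E[W\Lambda_t]\le1-t\,(b_F\psi_0Q^t_{01}+b_G\psi_1Q^t_{10}).
$$

By (13), $EW=1$. Lower semicontinuity of $Q$ now yields

$$
\limsup_{t\downarrow0}t^{-1}E[W(\Lambda_t-1)]\le-(a_0b_F+a_1b_G).
\tag{16}
$$

Put $S=\sum_{k\le\tau}z_k$. As $E\tau<\infty$, optional stopping gives $ES=0$ and $ES^2\le m$. If $J$ bounds $|z_F|$ and $|z_G|$ and $tJ\le1/2$, then $\log\Lambda_t\ge-tS-t^2J^2\tau$. Hence

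$$
\Lambda_t-1\ge\max(\log\Lambda_t,-1)\ge-t|S|-\min(t^2J^2\tau,1)\ge-t\,(|S|+J\sqrt\tau).
$$

The variable $W(|S|+J\sqrt\tau)$ is integrable by the Cauchy–Schwarz inequality, and $(\Lambda_t-1)/t\to-S$ almost surely. Fatou's lemma and (16) give

$$
a_0b_F+a_1b_G\le E[WS]=E[(W-1)S]\le\sqrt{m\operatorname{Var}W}.
$$

Let $z_F$ and $z_G$ approach $(y/r-1)/\sqrt{v_F}$ and $(ry-1)/\sqrt{v_G}$ in $L^2(F)$ and $L^2(G)$. Then $b_F\to\sqrt{v_F}$ and $b_G\to\sqrt{v_G}$, which proves (14).

For sharpness, assume by symmetry that $r\le1$. Let $X_i$ and $Y_i$ be independent averages of $k$ draws from $F$ and $G$, and fix the integers $n_F=\lceil k\sqrt{v_F}\rceil$ and $n_G=\lceil k\sqrt{v_G}\rceil$. From the point $0$, move with probability $\phi(X_1)$ and set $W=1$. From the point $1$, set

$$
W=\Big(n_F^{-1}\sum_{i\le n_F}X_i\Big)\Big(n_G^{-1}\sum_{i\le n_G}Y_i\Big)
$$

and move with probability $\sum_{i\le n_F}\phi(X_i)/\sum_{i\le n_F}X_i$, where $0/0=0$.

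At every nonnegative instance, the rows of $Q$ sum to one and $Q_{01}=rQ_{10}=E\phi(X_1)$, so the rule is valid. At the given instance, as $k\to\infty$, we have $a_0=a_1\to\psi_1$ and

$$
m\sim\psi_1k^2(\sqrt{v_F}+\sqrt{v_G}),\qquad
\operatorname{Var}W\sim\psi_1k^{-2}(\sqrt{v_F}+\sqrt{v_G}).
$$

This proves sharpness.

(ii) Put $J=9m/A$, $t=J^{-q}$ and $r=1+tJ\le2$. Let $F$ and $G$ be the laws of $1+J\zeta$ and $1-J\zeta/r$, where $\zeta$ is Bernoulli with mean $t$. Their means are $r$ and $1/r$. Both relative errors are at most $J|\zeta-t|$ in absolute value, so $v_q\le tJ^q=1$.

Let $Q'$ be the matrix at this instance and $Q$ the matrix at the noiseless one. Run the rule on both with the same internal random numbers. The runs agree unless one of the draws requested in the noiseless run has $\zeta=1$, an event of probability at most $tm$. On this event, the two values of $W\,1\{\theta'=0\}$ differ by at most one plus the two values of $|W-1|$. By the Cauchy–Schwarz inequality,

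$$
|Q'_{i0}-Q_{i0}|\le tm+2s\sqrt{tm},\qquad i=0,1 .
$$

Subtracting $Q_{00}+Q_{10}=1$ from $Q'_{00}+rQ'_{10}=1$ gives

$$
9tm=(r-1)A\le(1+r)(tm+2s\sqrt{tm})\le3tm+6s\sqrt{tm}.
$$

Thus $s^2\ge tm$, which is (15).

(iii) Apply case (a) of Lemma 3.2, letting $s\to\infty$ in the first inequality and $s\to0$ in the second. $\square$

With averages of $k$ estimates, the moves of Section 3.1 use $m=2k$ draws. For the P-type move, $m\operatorname{Var}W\to(v_F+v_G)/2$ as $k\to\infty$. This has the order in (14), and it attains the constant when $r=1$ and $v_F=v_G$. For the S-type move, $A=1/2$, and the proof of Theorem 3.2 gives $E(W-1)^2=O(m^{1-q})$, which matches (15). Part (iii) shows that a useful move covering all signed estimators must allow signed weights.

## 4. Bayesian analysis for spatial autologistic models

Let $D$ be a finite set of sites and let $n(i)$ be the set of neighbors of site $i$. As in [14], take a uniform prior on $\Theta=[-1,1]\times[0,1]$ and

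$$
p(y,\theta)=\exp\Big\{\theta_a\sum_{i\in D}y_i+\frac{\theta_b}2\sum_{i\in D}y_i\sum_{j\in n(i)}y_j\Big\},
\qquad y\in\{-1,1\}^D .
$$

The ratio $R=Z(\theta)/Z(\theta^*)$ is the mean of $H(y)=p(y,\theta)/p(y,\theta^*)$ under $f(\cdot|\theta^*)$. The estimator in [14] averages $H$ along a Markov chain. It is unbiased if that chain starts in equilibrium, but not in general if it starts at $x$, as it does in the experiments reported there.

The coupling estimator of Glynn and Rhee [21] and Jacob, O'Leary and Atchadé [22] removes this bias. It can be negative, which the S-type move permits. Set $y_0=\tilde y_0=x$ and obtain $y_1$ by one systematic Gibbs sweep for $f(\cdot|\theta^*)$. For $t\ge1$, obtain $(y_{t+1},\tilde y_t)$ from $(y_t,\tilde y_{t-1})$ by sweeps with common uniform numbers, setting a spin to $+1$ when its number is below its conditional probability. With $\tau=\min\{t\ge1:y_t=\tilde y_{t-1}\}$, put

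$$
\hat R=H(x)+\sum_{t=1}^{\tau-1}\{H(y_t)-H(\tilde y_{t-1})\}.
\tag{17}
$$

**Corollary 4.1** *Use (17) in place of $Z(\theta)/Z(\theta^*)$ in (1). The S-type move is then IDIW and mass-preserving, and its expected number of Gibbs sweeps is uniformly bounded. If $\gamma>0$ and $\chi<\infty$, Theorem 3.2 applies with every $q\ge2$.*

**Proof:** By compactness, all conditional spin probabilities are at least some $\beta>0$. Each joint sweep therefore sends both chains to the all-plus configuration with probability at least $\beta^{|D|}$. Thus $\tau$ has a geometric tail, uniformly in $(\theta,\theta^*)$, and the chains agree from then on.

Since $y_t$ and $\tilde y_t$ have the same law, the expression (17) with its sum cut off at index $t$ has mean $EH(y_t)$, which tends to $R$. These truncations are bounded by $2\tau\max H$ in absolute value, so $E\hat R=R$ by dominated convergence. Also $|\hat R/R|\le2\tau\max H/\min H$, and $\max H/\min H$ is uniformly bounded. Hence (A) holds and every $v_q$ is finite. $\square$

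The bounds in this proof are exponential in $|D|$ and serve only to establish finiteness.

Signed estimators also arise when only $\log r$ can be estimated without bias. Let $\zeta_1,\zeta_2,\ldots$ be independent copies of such an estimate, with $E\zeta_i^2\le s^2$ uniformly, and let $J$ be an independent Poisson variable of mean $\lambda$. The Poisson estimator $\prod_{i\le J}(1+\zeta_i/\lambda)$, of the type used in [12, 13], has mean $r$ and second moment $r^2\exp(E\zeta_1^2/\lambda)$. Thus $v\le e^{s^2/\lambda}-1$, and the moment condition of Theorem 3.2 holds with $q=2$.

## 5. Conclusion

Pairing an unbiased estimate of the MH ratio with an independent unbiased estimate of its reciprocal makes dynamic weighting mass-preserving. Under the stated gap, moment and initial conditions, this turns the invariance theorem of [14] into quantitative error bounds, for signed as well as nonnegative estimates.

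The results have three limits. Theorem 3.4 concerns a single move, so it does not show that the dependence on $\gamma$ in Theorems 3.2 and 3.3 is optimal. The central limit theorem requires a growing population. Finally, the mean kernel behaves like the MH kernel, so the new moves do not offer the barrier crossing that motivated [15].

## Appendix

**A. The Fuk–Nagaev inequality [23].** For $q>2$ there are constants $C_q,c_q>0$ such that, for independent, identically distributed, mean-zero variables $z_i$ with $0<E|z_1|^q<\infty$ and all $t>0$,

$$
\Pr\Big(\Big|\sum_{i=1}^kz_i\Big|>t\Big)\le\frac{C_q\,k\,E|z_1|^q}{t^q}+2\exp\Big(-\frac{c_qt^2}{k\,Ez_1^2}\Big).
$$

**B. The martingale central limit theorem [24, Theorem 35.12].** For each $n$, let $(z_{nj})_{j\ge1}$ be square-integrable martingale differences such that both their series and the series of their conditional variances converge almost surely. Suppose that the sum of the conditional variances converges in probability to a constant $\sigma^2>0$, and that $\sum_jE[z_{nj}^2;\ |z_{nj}|\ge t]\to0$ for every $t>0$. Then $\sum_jz_{nj}$ converges in distribution to the centered normal law with variance $\sigma^2$.
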